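# Optimal Generalization Bounds for Iterative Differentially Private Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for iterative private algorithms are usually proved in two steps: a composition theorem gives the privacy of the whole run, and a transfer theorem converts it into generalization. For a total privacy budget $\mu$, this bounds the probability of generalization error $\alpha$ by $\exp(-\Omega(\alpha^2/\mu^2))$, which does not decrease with the sample size $N$. We determine the worst-case probability for every number $T$ of iterations. If each iteration is a Gaussian mechanism, it is
$$\exp\Big(-\Theta\big(\tfrac{\alpha^2}{\mu^2}(\mu^2N)^{2^{-T}}\big)\Big).$$
If each iteration is $\varepsilon$-differentially private and $\mu=\varepsilon\sqrt T$, it is
$$\exp\Big(-\Theta\big(\tfrac{\alpha^2}{\mu^2}+\alpha^2N e^{-\Theta(T\mu^2/\alpha^2)}\big)\Big).$$
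These hold for $N^{-1/2}\le\mu\ll\alpha\ll1$, with absolute constants and no dependence on the model size. Thus the two-step bound becomes optimal after about $\log\log(\mu^2N)$ Gaussian iterations, or $(\alpha/\mu)^2\log(\mu^2N)$ purely private ones, and is far from optimal for fixed $T$. We also obtain composition theorems for max-information, which improve the known bound even for a single Gaussian mechanism.

**Keywords:** learning theory, differential privacy, generalization, composition, max-information.

## 1 Introduction

Differential privacy limits how much a learned hypothesis depends on any one training example, and so it limits overfitting. Most private learning algorithms read the same sample repeatedly. He, Wang and Tao [11] asked how this iterative structure affects generalization, and approached the question by combining composition theorems with a transfer theorem.

Each of these two steps is understood essentially optimally [2, 13]. Their combination need not be optimal, because the composition step keeps only the privacy curve of the run. For example, one Gaussian mechanism and a million Gaussian mechanisms with the same total budget have the same worst-case curve [6].

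This paper solves the end-to-end problem for Gaussian iterations and for purely private iterations. Call $-\log$ of the largest possible probability of generalization error $\alpha$ the *overfitting exponent*. Up to absolute constants, the results are as follows.

| Setting | Overfitting exponent |
|---|---|
| No access to the sample (Hoeffding) | $\frac{\alpha^2}{\mu^2}\cdot\mu^2N$ |
| $T$ Gaussian iterations (Theorem 1) | $\frac{\alpha^2}{\mu^2}\cdot(\mu^2N)^{2^{-T}}$ |
| $T$ purely private iterations (Theorem 3) | $\frac{\alpha^2}{\mu^2}\cdot\big(1+\mu^2N\,e^{-\Theta(T\mu^2/\alpha^2)}\big)$ |
| Guarantee from advanced composition and transfer | $\frac{\alpha^2}{\mu^2}$ |

For constant $\mu$ and $\alpha$, one Gaussian iteration can overfit with probability $e^{-\Theta(\sqrt N)}$, two with probability $e^{-\Theta(N^{1/4})}$, and $\log_2\log_2N$ with constant probability. All of these algorithms have the same privacy guarantee. The exponent is also the number of bits of non-private tuning that an algorithm tolerates before it overfits.

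To prove the guarantees, we condition on overfitting and track the information that the transcript holds about a random block of examples, for all block sizes at once. An iteration can amplify this information, but the amplification is paid for by passing to a larger block. The matching constructions turn a rare initial advantage into a growing stability margin, which lets each iteration release more bits than the previous one.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, outlines the proofs, and compares them with known bounds. Section 5 gives applications and Section 6 concludes. Complete proofs are in the appendices.

## 2 Background

High-probability transfer theorems began with Dwork et al. [7]. They were improved by Nissim and Stemmer [21], Bassily et al. [2], and Jung et al. [12]. Advanced composition is due to Dwork, Rothblum and Vadhan [10], and its optimal form to Kairouz, Oh and Viswanath [13]. We take our question from [11], but do not use its theorems.

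Max-information is a stronger form of generalization, introduced in [8] and bounded there for pure privacy. Rogers et al. [22] treated approximate privacy. They also showed that a short non-private leak, followed by an $(\varepsilon,\delta)$-private computation, can reveal the whole sample. That example is the closest ancestor of our constructions. The most recent max-information bounds that we know, for Rényi privacy and for the Gaussian mechanism, are due to Lampert, Cairney-Leeming and Zakerinia [15].

We borrow several techniques. Conditioning on a rare event and bounding relative entropy is Marton's method [18]. The fact that conditioning on random coordinates makes a measure nearly a product is the pinning idea; see [20]. Our constructions use exponential clocks [17], identification of a correlated sample by hashing [5], distance to instability [9], and the inverse sensitivity form of the exponential mechanism [1, 19]. Leeman and Manurangsi [16] observed that thinning a candidate list creates a gap that Gaussian queries can exploit. Selecting $J$ candidates jointly at cost $\sqrt J$ rather than $J$ is in the spirit of [14].

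## 3 Notations and Preliminaries

The sample is $S=(z_1,\dots,z_N)\sim\mathcal D^N$, and $S_A$ is its restriction to $A\subseteq[N]$. Neighboring samples differ in one example. All spaces are standard Borel. For a loss $l$ with values in $[0,1]$ and an output hypothesis $h$, write
$$\mathrm{gen}=\mathbb E_{z\sim\mathcal D}\,l(h,z)-\frac1N\sum_{i=1}^Nl(h,z_i).$$
We bound the upper tail. Replacing $l$ by $1-l$ gives the lower tail. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Iterative Algorithms).** A $T$-step algorithm produces a transcript $Y=(Y_0,\dots,Y_T)$ and outputs a function of $Y$. Here $Y_0$ is independent of $S$, and $Y_t$ is drawn from a kernel $M_t(S,Y_{<t})$.

- The iterations are *purely private* if $M_t(\cdot,y_{<t})$ is $\varepsilon_t$-differentially private for every $y_{<t}$. That is, its probabilities on neighboring samples differ by a factor of at most $e^{\varepsilon_t}$.
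- The iterations are *Gaussian with budget $\mu$* if $Y_t=F_t(S,Y_{<t})+\mathcal N(0,I)$ in any finite dimension, where $F_t(\cdot,y_{<t})$ has Euclidean sensitivity at most $\mu_t$ and $\sum_t\mu_t^2\le\mu^2$.

**Definition 2 (Overfitting Exponent).** Let $\mathsf E_{\rm Gauss}=-\log\sup\mathbb P[\mathrm{gen}\ge\alpha]$. The supremum is over all distributions, losses, and $T$-step Gaussian algorithms with budget $\mu$. Define $\mathsf E_{\rm pure}$ in the same way for $T$ iterations with $\varepsilon_t=\varepsilon$.

We write $D_{KL}$ for relative entropy and $D_2(P\|R)=\log\mathbb E_P[dP/dR]$. The variational inequality states that $\mathbb E_Qf\le D_{KL}(Q\|P)+\log\mathbb E_Pe^f$. We recall three known results.

**Lemma 1 (Bounded Differences; cf. [4]).** Let $P$ be a product of $n$ distributions, and let $f$ change by at most $\gamma$ when one coordinate changes. Then $\log\mathbb E_Pe^{\lambda(f-\mathbb E_Pf)}\le\lambda^2n\gamma^2/8$ for all real $\lambda$. Consequently, for every $Q$,
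$$\mathbb E_Qf-\mathbb E_Pf\le\gamma\sqrt{\tfrac n2D_{KL}(Q\|P)},\qquad \mathbb E_Q(f-\mathbb E_Pf)^2\le n\gamma^2\big(D_{KL}(Q\|P)+\tfrac12\big).$$

Both consequences follow from the variational inequality. The second uses $\mathbb E_P\exp((f-\mathbb E_Pf)^2/(n\gamma^2))\le\sqrt2$.

**Lemma 2 (Reverse Hypercontractivity; [3]).** For independent standard Gaussian vectors $G,G'$ and a positive integrable function $f$,
$$\log\mathbb E\big[1/\mathbb E[f(G)\mid G+G']\big]\le-\mathbb E\log f(G).$$

This is Borell's inequality with exponents $-1$ and $0$ and correlation $1/\sqrt2$. Taking $f$ to be the density of a Gaussian mixture $R$ with respect to $\mathcal N(v,\sigma^2I)$ gives
$$D_2\big(\mathcal N(v,2\sigma^2I)\,\big\|\,R*\mathcal N(0,\sigma^2I)\big)\le D_{KL}\big(\mathcal N(v,\sigma^2I)\,\big\|\,R\big).\tag{1}$$

**Lemma 3 (The Two Steps).**

(a) [13, Theorem 3.4] Let $\mu=\varepsilon\sqrt T$ and $\delta\in(0,1)$. A composition of $T$ iterations, each $\varepsilon$-private, is $\big(\mu^2/2+\mu\sqrt{2\log(e+\mu/\delta)},\,\delta\big)$-private.

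(b) [2, Theorem 7.2] Let $0<\varepsilon'<1/3$, $0<\delta<\varepsilon'/4$ and $N\ge\varepsilon'^{-2}\log(4\varepsilon'/\delta)$. Every $(\varepsilon',\delta)$-private algorithm satisfies $\mathbb P[|\mathrm{gen}|\ge18\varepsilon']\le\delta/\varepsilon'$.

## 4 The Overfitting Exponent of Iterative Private Algorithms

### 4.1 Gaussian Iterations

**Theorem 1 (Optimal Bound for Gaussian Iterations).** There are absolute constants $c,C>0$ such that, for all $N,T\ge1$, $\mu\ge N^{-1/2}$ and $C\mu\le\alpha\le c$,
$$c\,\frac{\alpha^2}{\mu^2}(\mu^2N)^{2^{-T}}\le\mathsf E_{\rm Gauss}\le C\,\frac{\alpha^2}{\mu^2}(\mu^2N)^{2^{-T}}.$$

A condition $\alpha\gtrsim\mu$ is needed, since a noisy histogram already overfits by order $\mu$ on average.

The guarantee follows from an information inequality. Let $P$ be the law of $(S,Y)$. For any other law $Q$ of this pair, define
$$\mathcal I(Q)=\mathbb E_Q\,D_{KL}(Q_{S|Y}\,\|\,\mathcal D^N).$$

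**Theorem 2 (Information Bound for Gaussian Iterations).** If $N^{-1/2}\le\mu\le1$, then for every $Q$,
$$\mathcal I(Q)\le e^8\Big(4\mu^2N+2(\mu^2N)^{1-2^{-T}}D_{KL}(Q\|P)\Big).$$
In particular, with probability at least $1-\beta$,
$$\mathrm{gen}\le C\mu\Big(1+(\mu^2N)^{-2^{-T-1}}\sqrt{\log(1/\beta)}\Big).\tag{2}$$

#### 4.1.1 Proof Skeleton

**Stage 1: Turn overfitting into a change of measure.** Let $Q=P(\cdot\mid\mathrm{gen}\ge\alpha)$, so that $D_{KL}(Q\|P)=-\log P[\mathrm{gen}\ge\alpha]$. For a fixed transcript, gen has mean zero under $\mathcal D^N$ and bounded differences $1/N$. Lemma 1 and Jensen's inequality give
$$2\alpha^2N\le\mathcal I(Q).\tag{3}$$
Hence the bound on $\mathcal I(Q)$ implies (2). For $\alpha^2\ge4e^8\mu^2$, it also implies the left inequality of Theorem 1.

**Stage 2: Measure information at every scale.** Fix $Q$ with $L=D_{KL}(Q\|P)<\infty$. The chain rule gives $L=\sum_{t=0}^TL_t$. Here $L_0$ is the contribution of $(S,Y_0)$, and $L_t$ is that of $Y_t$ given $(S,Y_{<t})$.

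Let $A_s$ contain each index independently with probability $s\in(0,1]$. Define
$$\Delta_t(A)=\mathbb E_Q\,D_{KL}\big(Q_{S_A|S_{A^c},Y_{\le t}}\,\big\|\,\mathcal D^A\big),\qquad H_t(s)=\frac{\mathbb E\,\Delta_t(A_s)}{s}.$$

**Lemma 4.** Each $H_t$ is nonincreasing, $H_0(s)\le L_0/s$, and $H_T(1)=\mathcal I(Q)$.

**Stage 3: Pay for an iteration by enlarging the block.**

**Lemma 5.** If iteration $t$ is Gaussian and $1/N\le s\le s'\le1$, then
$$H_t(s')\le\Big(1+8\mu_t^2N\frac{s^2}{s'}\Big)H_{t-1}(s)+4\mu_t^2N+\frac{2L_t}{s'}.$$

Put $s_t=(\mu^2N)^{2^{t-T}-1}$. Then $1/N\le s_0\le\dots\le s_T=1$ and $s_t=\mu^2Ns_{t-1}^2$. The factors in Lemma 5 become $1+8\mu_t^2/\mu^2$, and their product is at most $e^8$. Therefore $H_T(1)\le e^8(4\mu^2N+2L/s_0)$, which proves Theorem 2.

**Stage 4: Construct a matching algorithm.** A race between exponential clocks selects a hypothesis that overfits by $\alpha$. With probability about $e^{-b}$, the winner survives any change to $\Omega(b/\alpha)$ examples. A Gaussian iteration can then release $b'\asymp\mu_t^2b^2/\alpha^2$ hash bits of the winner. Discarding the candidates with other hashes raises the margin to $\Omega(b'/\alpha)$, and the argument repeats. Appendix B.2 gives the details.

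#### 4.1.2 Comparison with Existing Results

A Gaussian algorithm with budget $\mu$ is $\mu$-GDP for every $T$, and a single Gaussian mechanism attains this privacy curve [6]. Transfer theorems turn the curve into an exponent of order $\alpha^2/\mu^2$.

Theorem 1 shows that this order is correct once $2^T\ge\log_2(\mu^2N)$. So no argument based on the privacy curve alone can improve it. For smaller $T$, Theorem 1 improves the exponent by the factor $(\mu^2N)^{2^{-T}}$, and no further improvement is possible beyond constants.

### 4.2 Purely Private Iterations

**Theorem 3 (Optimal Bound for Purely Private Iterations).** There are absolute constants $c,C>0$ such that, for all $N,T\ge1$, $\mu=\varepsilon\sqrt T\ge N^{-1/2}$ and $C\mu\le\alpha\le c$,
$$c\Big(\frac{\alpha^2}{\mu^2}+\alpha^2Ne^{-4\varepsilon^2T^2/\alpha^2}\Big)\le\mathsf E_{\rm pure}\le C\Big(\frac{\alpha^2}{\mu^2}+\alpha^2Ne^{-c\,\varepsilon^2T^2/\alpha^2}\Big).$$

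The underlying inequality has explicit constants and allows unequal privacy parameters.

**Theorem 4 (Information Bound for Purely Private Iterations).** For every $Q$ and every $\Lambda>0$,
$$\mathcal I(Q)\le\frac N2\sum_t\varepsilon_t^2+\frac{2N}{\Lambda}\Big(\sum_t\varepsilon_t\Big)^2+2e^\Lambda D_{KL}(Q\|P).$$
In particular, with probability at least $1-\beta$,
$$\mathrm{gen}\le\sqrt{\frac14\sum_t\varepsilon_t^2+\frac1\Lambda\Big(\sum_t\varepsilon_t\Big)^2+\frac{e^\Lambda\log(1/\beta)}{N}}.\tag{4}$$

#### 4.2.1 Proof Skeleton

**Stage 1: Charge each iteration to a range of scales.** Where $H_{t-1}$ is nearly flat, the conditional law of a block is nearly a product, and a private iteration learns little from it. Where $H_{t-1}$ is steep, its decrease pays for what is learned.

**Lemma 6.** If iteration $t$ is $\varepsilon_t$-private and $0<s<s'\le1$, then
$$H_t(s')\le H_{t-1}(s)+\frac{N\varepsilon_t^2}{2}+\frac{2N\varepsilon_t^2}{\log(s'/s)}+\frac{2L_t}{s}.$$

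We may assume that all $\varepsilon_t$ are positive. Take $s_0=e^{-\Lambda}$ and $\log(s_t/s_{t-1})=\Lambda\varepsilon_t/\sum_j\varepsilon_j$. Summing Lemma 6 over $t$ proves the bound on $\mathcal I(Q)$, and (3) gives (4).

**Stage 2: Derive the guarantee in Theorem 3.** For $\alpha\ge\mu$, use (3) and Theorem 4 with $\Lambda=4\varepsilon^2T^2/\alpha^2$. This gives
$$\mathsf E_{\rm pure}\ge\tfrac12\alpha^2Ne^{-4\varepsilon^2T^2/\alpha^2}.$$
Next put $\lambda=10^{-4}\alpha^2/\mu^2$, $\varepsilon'=\alpha/18$ and $\delta=\varepsilon'e^{-\lambda}$. When $\alpha\ge C\mu$, we have $\lambda\ge2$, and the parameter in Lemma 3(a) is at most $\mu^2/2+\mu\sqrt{3\lambda}\le\varepsilon'$. Also $N\varepsilon'^2\ge\lambda+\log4$, because $\mu^2N\ge1$. Lemma 3(b) gives $\mathsf E_{\rm pure}\ge\lambda$. Averaging the two bounds proves the left inequality.

**Stage 3: Construct a matching algorithm.** We run $J\asymp\varepsilon^2T^2/\alpha^2$ races, each of which overfits by about $\alpha/\sqrt J$. Their margins are kept at different scales, so that one private iteration advances all of them. One additional race starts them together, which avoids paying for $J$ separate rare events. Appendix B.3 gives the details.

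#### 4.2.2 Comparison with Existing Results

Apart from sampling error, basic composition gives $\mathrm{gen}=O(\varepsilon T)$. Advanced composition, which is the route followed in [11], gives $O(\varepsilon\sqrt{T\log(1/\beta)})$.

For fixed $\varepsilon$ and $T$, inequality (4) gives $\frac12\varepsilon\sqrt T+o(1)$ for every $\beta=e^{-o(N)}$. It therefore combines the accuracy of advanced composition with nearly the confidence of basic composition. Theorem 3 shows that this benefit ends when $T$ reaches order $(\alpha/\mu)^2\log(\mu^2N)$.

## 5 Applications

### 5.1 Application in Max-Information

The approximate max-information $I_\infty^\beta(S;Y)$ is the least $k$ such that $P(O)\le e^k(P_S\otimes P_Y)(O)+\beta$ for all events $O$ [8].

**Corollary 1.** Gaussian iterations with $N^{-1/2}\le\mu\le1$ satisfy
$$I_\infty^\beta\le C\Big(\mu^2N+(\mu^2N)^{1-2^{-T}}\log\tfrac1\beta\Big).\tag{5}$$
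Purely private iterations satisfy, for every $\Lambda>0$,
$$I_\infty^\beta\le\frac N2\sum_t\varepsilon_t^2+\frac{2N}{\Lambda}\Big(\sum_t\varepsilon_t\Big)^2+2e^\Lambda\log\tfrac1\beta.$$
Bound (5) is optimal up to a constant factor when $\mu^2N\ge C$ and $C\le(\mu^2N)^{-2^{-T}}\log(1/\beta)\le c/\mu^2$.

*Proof.* Let $\iota=\log dP/d(P_S\otimes P_Y)$. Suppose that $P[\iota>k]>\beta$, and let $Q=P(\cdot\mid\iota>k)$. Then $D_{KL}(Q\|P)<\log(1/\beta)$ and
$$\mathcal I(Q)=\mathbb E_Q\,\iota+\mathbb E_QD_{KL}(Q_{S|Y}\|P_{S|Y})>k.$$
If $k$ is the claimed bound, this contradicts Theorem 2 or 4. So $P[\iota>k]\le\beta$, which implies $I_\infty^\beta\le k$.

For optimality, take $\alpha^2=c\mu^2(\mu^2N)^{-2^{-T}}\log(1/\beta)$. Theorem 1 supplies an algorithm with $P[\mathrm{gen}\ge\alpha]\ge2\beta$. The same event has probability at most $e^{-2\alpha^2N}$ under $P_S\otimes P_Y$. Hence $I_\infty^\beta\ge2\alpha^2N-\log(1/\beta)$, which has the order of (5). ∎

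For one Gaussian mechanism, the bound of [15] has order $\mu^2N\log(1/\beta)$. Bound (5) has order $\mu^2N+\mu\sqrt N\log(1/\beta)$. The constants in [15] are smaller, so the improvement is in the rate.

### 5.2 Application in Non-Private Model Selection

Suppose that $k$ private algorithms are run on one sample, and one output is chosen by an arbitrary rule. This describes tuning of seeds or hyperparameters.

**Corollary 2.** Under the conditions of Theorem 1, let $r=(\alpha/\mu)^2(\mu^2N)^{2^{-T}}$. If $\log k\le cr$, the chosen output has $\mathrm{gen}<\alpha$ with probability at least $1-e^{-cr}$. If $\log k\ge Cr$, there are a distribution and an algorithm for which the best of $k$ independent runs, by training error, has $\mathrm{gen}\ge\alpha$ with probability at least $1/2$.

*Proof.* The first claim is a union bound. For the second, the construction in Appendix B.2 succeeds with probability at least $e^{-Cr}$ on each sample in a set of probability $0.99$. All its hypotheses have the same expected risk, so the smallest training error gives the largest generalization error. ∎

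### 5.3 Application in Federated Learning

Suppose that $N$ i.i.d. clients send updates clipped to norm one, and the server adds $\mathcal N(0,\sigma^2I)$ to their sum in each of $T$ rounds. This is a Gaussian algorithm with $\mu=2\sqrt T/\sigma$, whatever the model size and the amount of local training.

If $N^{-1/2}\le\mu\le1$, inequality (2) bounds the gap between new clients and training clients by $O(\sqrt T/\sigma)$. The failure probability is at most $\exp(-(\mu^2N)^{2^{-T}})$.

## 6 Conclusion

At a fixed privacy budget, the number of iterations determines the confidence with which a private algorithm generalizes. Each Gaussian iteration takes the square root of the factor gained over the two-step exponent. Purely private iterations reduce this factor geometrically.

Three questions remain open here. We do not determine the constant inside the exponential in Theorem 3. We do not treat general $(\varepsilon,\delta)$-private iterations. Our constructions use computationally inefficient queries that are not sums over examples, so we do not claim that the bounds are tight for gradient methods.

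## Appendix A: Proofs of the Information Bounds

All information quantities in this appendix are taken under $Q$. Write
$$K(A\mid W)=\mathbb E\,D_{KL}(Q_{S_A|W}\|\mathcal D^A).$$
For disjoint $A$ and $B$, the chain rule gives
$$K(A\cup B\mid W)=K(B\mid W)+K(A\mid S_B,W),\tag{6}$$
$$K(A\mid W,V)=K(A\mid W)+I(S_A;V\mid W).\tag{7}$$
Together they imply Han's inequality,
$$K(A\mid W)\le\sum_{i\in A}K(i\mid S_{A\setminus i},W).\tag{8}$$

Under $Q$, an iteration need not be private. The following estimate handles this. Fix $t$ and $B\subseteq[N]$, and condition on $W=(S_{B^c},Y_{<t})$. Let $M_x$ and $Q_x$ be the laws of $Y_t$ given $S_B=x$, under $P$ and $Q$ respectively. For any distribution $R$ depending only on $W$, the variational inequality gives
$$D_{KL}(Q_x\|R)=D_{KL}(Q_x\|M_x)+\mathbb E_{Q_x}\log\frac{dM_x}{dR}\le2D_{KL}(Q_x\|M_x)+D_2(M_x\|R).$$
The average of the left side is at least $I(S_B;Y_t\mid W)$. By (7),
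$$\Delta_t(B)\le\Delta_{t-1}(B)+2L_t+\mathbb E\,D_2(M_{S_B}\|R).\tag{9}$$
Choosing $R=M_{x_0}$ for a fixed $x_0$ shows inductively that every $\Delta_t(B)$ is finite.

### A.1 Proof of Lemma 4

The identity $H_T(1)=\mathcal I(Q)$ holds by definition. Since $Y_0$ is independent of $S$ under $P$, we have $\Delta_0(A)\le K([N]\mid Y_0)\le L_0$.

For $i\in A$, identity (6) gives
$$\Delta_t(A)-\Delta_t(A\setminus i)=K(i\mid S_{A^c},Y_{\le t}).\tag{10}$$
Define the total correlation
$$\mathrm{TC}_t(A)=\Delta_t(A)-\sum_{i\in A}K(i\mid S_{A^c},Y_{\le t}).$$
It is the mean relative entropy between the conditional law of $S_A$ and the product of its marginals. In particular, it is nonnegative.

The function $\varphi_t(s)=\mathbb E\Delta_t(A_s)$ is a polynomial, with derivative
$$\varphi_t'(s)=\sum_i\mathbb E\big[\Delta_t(A_s\cup i)-\Delta_t(A_s\setminus i)\big].\tag{11}$$
By (10) and (11),
$$\mathbb E\,\mathrm{TC}_t(A_s)=\varphi_t(s)-s\varphi_t'(s)=-s^2H_t'(s).\tag{12}$$
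Thus $H_t$ is nonincreasing and $\varphi_t'\le H_t$. ∎

### A.2 Proof of Lemma 5

Write $F=F_t$, $\Delta=\Delta_{t-1}$ and $\varphi=\varphi_{t-1}$. Fix $A\subseteq B$. Let $F_A$ be the average of $F$ over $S_A\sim\mathcal D^A$. It is a function of $(S_{A^c},Y_{<t})$ with sensitivity at most $\mu_t$.

**Choice of $R$.** Introduce $V=F_A+\mathcal N(0,I/4)$, with fresh noise. Let $R_0$ be the law of $V$ given $W$, and put $R=R_0*\mathcal N(0,3I/4)$. By data processing, $D_2$ is subadditive under convolution. Using (1),
$$\begin{aligned}D_2(\mathcal N(F,I)\|R)&\le D_2\big(\mathcal N(F_A,I/2)\,\|\,R_0*\mathcal N(0,I/4)\big)+D_2\big(\mathcal N(F-F_A,I/2)\,\|\,\mathcal N(0,I/2)\big)\\&\le D_{KL}\big(\mathcal N(F_A,I/4)\,\|\,R_0\big)+2\|F-F_A\|^2.\end{aligned}$$
The first term on the last line has mean $I(S_{B\setminus A};V\mid W)$. By (6), $\Delta(B)=\Delta(A)+K(B\setminus A\mid W)$. So (7) and (9) give
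$$\Delta_t(B)\le\Delta(A)+K(B\setminus A\mid W,V)+2\,\mathbb E\|F-F_A\|^2+2L_t.\tag{13}$$

**The second term of (13).** If only $z_i$ varies, any two of the resulting laws of $V$ have relative entropy at most $2\mu_t^2$. Hence $I(z_i;V\mid S_{(A\cup i)^c},Y_{<t})\le2\mu_t^2$. By (8), (7) and (10),
$$K(B\setminus A\mid W,V)\le\sum_{i\in B\setminus A}\big[\Delta(A\cup i)-\Delta(A)+2\mu_t^2\big].$$

**The third term of (13).** Condition on $(S_{A^c},Y_{<t})$, and put $f=\|F-F_A\|$. This function has bounded differences $\mu_t$. By the Efron–Stein inequality, applied to each coordinate of $F$, its mean $\bar f$ under $\mathcal D^A$ satisfies $\bar f^2\le|A|\mu_t^2/2$. Since $f^2\le2\bar f^2+2(f-\bar f)^2$, Lemma 1 gives
$$\mathbb E\|F-F_A\|^2\le2\mu_t^2|A|\,(1+\Delta(A)).$$

**Averaging.** Take $A=A_s\subseteq B=A_{s'}$ in the monotone coupling. By (11), the sum of the increments $\Delta(A\cup i)-\Delta(A)$ has mean $(s'-s)\varphi'(s)$. Since $\varphi'\le H_{t-1}$,
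$$\varphi(s)+(s'-s)\varphi'(s)\le s'H_{t-1}(s).$$
Moreover, because $sN\ge1$,
$$\mathbb E\big[|A|\Delta(A)\big]=sN\varphi(s)+s(1-s)\varphi'(s)\le(sN+1)\varphi(s)\le2s^2NH_{t-1}(s).$$
Substituting these bounds into (13) yields
$$s'H_t(s')\le(s'+8\mu_t^2Ns^2)H_{t-1}(s)+2\mu_t^2N(s'+s)+2L_t.$$
Dividing by $s'$ finishes the proof. ∎

### A.3 Proof of Lemma 6

Write $\varepsilon=\varepsilon_t$. Fix $B$ and condition on $W$. Let $\nu$ be the conditional law of $S_B$, and let $\bar\nu$ be the product of its marginals. Take $R=\int M_x\,\bar\nu(dx)$ and $\rho_y(x)=(dM_x/dR)(y)$.

For $R$-almost every $y$, we have $\mathbb E_{\bar\nu}\rho_y=1$, and hence $\mathbb E_{\bar\nu}\log\rho_y\le0$. Also $\log\rho_y$ has bounded differences $\varepsilon$ almost surely, which suffices for Lemma 1. Taking $\lambda=2$ there gives $\mathbb E_{\bar\nu}\rho_y^2\le e^{|B|\varepsilon^2/2}$.

Let $f(x)=D_2(M_x\|R)=\log\int\rho_y(x)^2R(dy)$. By Jensen's inequality, $\mathbb E_{\bar\nu}f\le|B|\varepsilon^2/2$. The function $f$ has bounded differences $2\varepsilon$, so Lemma 1 gives
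$$\mathbb E_\nu f\le\tfrac12|B|\varepsilon^2+\varepsilon\sqrt{2|B|\,D_{KL}(\nu\|\bar\nu)}.$$
Insert this into (9), and average over $W$ and $B=A_u$. By Cauchy–Schwarz and (12), for every $u\in(0,1]$,
$$H_t(u)\le H_{t-1}(u)+\varepsilon\sqrt{-2Nu\,H_{t-1}'(u)}+\frac{N\varepsilon^2}{2}+\frac{2L_t}{u}.\tag{14}$$

Put $b=2N\varepsilon^2/\log(s'/s)$. On $[s,s']$, define $g(u)=b+H_{t-1}(s)-H_{t-1}(u)\ge b$. We claim that $2N\varepsilon^2ug'(u)\le g(u)^2$ at some point of this interval. Otherwise $(-1/g)'>1/(2N\varepsilon^2u)$ throughout. Integration would then give $1/b-1/g(s')\ge1/b$, which is impossible.

At such a point $u$, the first two terms on the right of (14) sum to at most $H_{t-1}(s)+b$. Finally, $H_t(s')\le H_t(u)$ and $1/u\le1/s$. ∎

## Appendix B: Proofs of the Matching Constructions

Both constructions fit random labels. An example $z=(u,x)$ is uniform on $[U]\times\{\pm1\}$, where $U=100N^2$. A hypothesis is a map $h:[U]\to[-1,1]$, and $l(h,z)=(1-h(u)x)/2$. Every hypothesis has expected risk $1/2$, so
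$$\mathrm{gen}=\frac1{2N}\sum_ih(u_i)x_i.$$
The $u_i$ are distinct with probability at least $0.99$. We fix such a sample $S$ and bound probabilities over the randomness of the algorithm. The algorithms are defined, and satisfy their privacy constraints, on all samples. All clocks, names and hash functions below are part of $Y_0$.

The assumptions of Theorems 1 and 3 allow us to suppose that $\alpha\le1/128$, and that $\alpha/\mu$ and $\alpha^2N$ exceed any required absolute constant.

### B.1 Two Tools

A function of the sample is *$r$-stable at $S$* if it is constant on the samples within Hamming distance $r$ of $S$.

Consider a finite set of candidates $\omega$ with positive weights $w_S(\omega)$. Assume that each $\log w_S(\omega)$ changes by at most $\eta$ between neighboring samples. Give each candidate an independent *clock* $\xi_\omega\sim\mathrm{Exp}(1)$ and an independent *name*, which is an infinite string of fair bits. Its *arrival time* is $\xi_\omega/w_S(\omega)$.

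For a finite string $p$, let $\mathrm{win}_p(S)$ be the earliest candidate whose name starts with $p$. Ties and empty lists are resolved by a fixed rule. Let $\omega^*$ be the overall winner at $S$.

**Lemma 7 (Race).** The law of $\omega^*$ is proportional to $w_S$. Let $L\ge5$. Conditionally on $\omega^*$, the following holds with probability at least $e^{-L}/4$: for every $k\ge0$, if $p$ consists of the first $k$ bits of the name of $\omega^*$, then $\mathrm{win}_p$ is $(L+k)/(4\eta)$-stable at $S$.

*Proof.* Scale all weights by one constant so that they sum to one at $S$. Then $\omega^*\sim w_S$, and its arrival time $\tau\sim\mathrm{Exp}(1)$ is independent of $\omega^*$. Given both, the other arrival times are $\tau$ plus independent exponentials of rates $w_S(\omega)$.

With probability at least $e^{-L}/2$, we have $\tau\le e^{-L}$. Condition on such a $\tau$. The probability that, for some $k$, another candidate shares the first $k$ name bits and arrives by time $\tau e^{(L+k)/2}$ is at most
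$$\sum_{k\ge0}2^{-k}e^{(k-L)/2}\le6e^{-L/2}\le\tfrac12.$$
Changing one example changes the log-ratio of two arrival times by at most $2\eta$. The stability claim follows. ∎

**Lemma 8 (Releasing Stable Values).** There is an absolute constant $C_0$ such that the following hold. Each procedure satisfies its privacy constraint on all samples.

(a) Suppose that $g$ takes values in $\{0,1\}^b$, is $r$-stable at $S$, and $\mu^2r^2\ge32b$. One Gaussian iteration of sensitivity $\mu$ recovers $g(S)$ with failure probability at most $e^{-b}$.

(b) Suppose that, for $1\le j\le J$, the function $g_j$ takes values in $\{0,1\}^{b_j}$ and is $r_j$-stable at $S$. Suppose also that $r_j\ge2r_{j+1}$ and $\varepsilon r_J\ge256$. Then $\lceil C_0\max_jb_j/(\varepsilon r_j)\rceil$ iterations, each $\varepsilon$-private, recover all the $g_j(S)$ with failure probability at most $\sum_je^{-b_j}$.

(c) Suppose that $g$ takes values in $\{0,1\}^b$ and is $r$-stable at $S$, for any $r>0$. Then $\lceil C_0b((\varepsilon r)^{-1}+(\varepsilon r)^{-2})\rceil$ iterations, each $\varepsilon$-private, recover $g(S)$ with failure probability at most $e^{-b}$.

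*Proof.* Let $d_r(S')$ be the minimum of $r$ and the distance from $S'$ to a sample with a different value of $g$. On neighbors with the same value of $g$, it changes by at most one. On neighbors with different values, it is at most one at both. Stability gives $d_r(S)=r$.

(a) On input $S'$, use the query $\frac\mu2d_r(S')\,\mathbf e_{g(S')}\in\mathbb R^{2^b}$, where $\mathbf e_y$ is a standard basis vector. Its sensitivity is at most $\mu$. Return the index of the largest noisy coordinate. The failure probability is at most $2^be^{-\mu^2r^2/16}\le e^{-b}$.

(b) Put $q_j=\lfloor\varepsilon r_j/16\rfloor\ge16$. Each iteration uses fresh uniformly random maps $\chi_j:\{0,1\}^{b_j}\to\{0,1\}^{q_j}$, and sets $f=(\chi_j\circ g_j)_j$. It releases a tuple $v$ with probability proportional to
$$\exp\big(-\tfrac\varepsilon2\,\mathrm{dist}(S,f^{-1}(v))\big).$$
This is an $\varepsilon$-private exponential mechanism, and the correct tuple has weight one.

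A tuple whose first wrong coordinate is $j$ has weight at most $e^{-\varepsilon r_j/2}$. There are at most $2^{q_j+\dots+q_J}\le2^{\varepsilon r_j/8}$ such tuples. So coordinate $j$ is wrong with probability at most $\sum_{i\le j}e^{-\varepsilon r_i/4}\le2^{-q_j}$.

After $n$ iterations, return for each $j$ the message whose hashes match the most released coordinates. This is correct unless at least $n/4$ of these coordinates are wrong, or another message has the same hash as $g_j(S)$ in at least $n/2$ iterations. These events have total probability at most
$$2^{n-q_jn/4}+2^{b_j+n-q_jn/2}\le2^{b_j+1-q_jn/8}.$$
This is at most $e^{-b_j}$ when $C_0$ is large.

(c) If $\varepsilon r\ge256$, use (b). Otherwise put $r'=r/256<1/\varepsilon$. Each iteration uses a fresh random map $\chi:\{0,1\}^b\to\{\pm1\}$ and releases a sign $Y$ with mean $\frac\varepsilon8d_{r'}(S)\chi(g(S))$. This mean lies in $[-1/8,1/8]$ and changes by at most $\varepsilon/4$ between neighbors. So the iteration is $\varepsilon$-private.

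Return the $y$ that maximizes $\sum_tY_t\chi_t(y)$. For $y\ne g(S)$, the variables $Y_t(\chi_t(g(S))-\chi_t(y))$ are independent, lie in $[-2,2]$, and have mean $\varepsilon r'/8$. By Hoeffding's inequality, the failure probability after $n$ iterations is at most $2^be^{-n\varepsilon^2r'^2/512}$. This is at most $e^{-b}$ when $C_0$ is large. ∎

### B.2 Proof of the Right Inequality in Theorem 1

Let $a=4\alpha$. Run the race on $\{\pm1\}^U$ with
$$w_S(\omega)=2^{-U}\prod_i\big(1+a\,\omega(u_i)x_i\big),\qquad\eta=3a.$$
At our sample, $w_S$ is a probability distribution under which the signs $\omega(u_i)x_i$ are independent with mean $a$. So the hypothesis $\omega^*$ has $\mathrm{gen}\ge\alpha$ with probability at least $1-e^{-2\alpha^2N}\ge0.9$.

Set
$$\mu_t^2=2^{-t}\mu^2,\quad\theta=\Big\lceil\frac{512\eta^2}{\mu^2}\Big\rceil,\quad y=\big\lceil(\mu^2N)^{2^{-T}}\big\rceil,\quad b_t=2^{t+2}\theta\,y^{2^t},\quad L=b_0.$$
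Then $b_t=2^{-t}b_{t-1}^2/\theta$.

The algorithm starts with the empty string $p$. In iteration $t$, it uses Lemma 8(a) to release the first $b_t$ name bits of $\mathrm{win}_p(S)$, and takes the result as its new $p$. At the end, it outputs the candidate with prefix $p$ that has the smallest clock. This last operation does not read the sample.

Suppose that the event of Lemma 7 holds and that the earlier releases were correct. Then the function released in iteration $t$ is stable with radius $r=b_{t-1}/(4\eta)$, and $\mu_t^2r^2\ge32b_t$. So all releases are correct with conditional probability at least $1-\sum_{t\ge1}e^{-b_t}\ge0.9$.

It remains to check the last operation. Given $\omega^*$ and its arrival time $\tau$, each other clock is smaller than $\xi_{\omega^*}=\tau w_S(\omega^*)$ with probability at most $\tau w_S(\omega^*)$. Hence the unconditional probability that some such candidate shares the first $b_T$ name bits is at most
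$$2^{-b_T}\,\mathbb E[\tau]\,\mathbb E\big[2^Uw_S(\omega^*)\big]=2^{-b_T}(1+a^2)^N\le e^{-1.2L}.$$
Here we used $b_T\ge2L$ and $b_T\ge8\theta\mu^2N\ge100a^2N$.

Since $L\ge100$, the algorithm overfits at $S$ with probability at least $0.81e^{-L}/4-e^{-1.2L}\ge e^{-L}/8$. Finally, $L=4\theta y\le C(\alpha/\mu)^2(\mu^2N)^{2^{-T}}$. ∎

### B.3 Proof of the Right Inequality in Theorem 3

Put $\Gamma=\varepsilon T/\alpha$. We choose absolute constants in this order: $c_1\le1$ small, then $C_1$, $C_2$ and $\Gamma_0$ large.

If $\Gamma<\Gamma_0$, output a uniformly random $h\in\{\pm1\}^U$. The standard lower bound for binomial tails gives $\mathbb P[\mathrm{gen}\ge\alpha]\ge e^{-C\alpha^2N}$, which suffices. So assume that $\Gamma\ge\Gamma_0$, and set
$$J=\big\lfloor\min\{c_1\Gamma^2,\ \log_2(\alpha^2N)\}\big\rfloor\ge1,\qquad a=\frac{64\alpha}{\sqrt J},$$
$$k_0=\Big\lceil C_1\Big(J^2+\frac a\varepsilon+2^{-J}a^2N\Big)\Big\rceil,\qquad L=\Big\lceil C_2\frac{\alpha^2}{\mu^2}+2^{-J}\alpha^2N\Big\rceil.$$
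Note that $a\sqrt J\le1/2$ and $L\le C(\alpha^2/\mu^2+\alpha^2N2^{-c_1\Gamma^2})$. It is therefore enough to overfit with probability at least $e^{-L}/32$.

**Step 1: A tree of hypotheses.** A node at level $j\le J$ is a sequence $\omega_{\le j}=(\omega_1,\dots,\omega_j)$ of vectors in $\{\pm1\}^U$. It determines stopped walks
$$W_0(u)=0,\qquad W_j(u)=W_{j-1}(u)+\omega_j(u)\,\mathbf 1\{|W_{j-1}(u)|<\sqrt J\}.$$
These satisfy $|W_j(u)|\le2\sqrt J$. A full path $\omega$ represents the hypothesis $h_\omega=W_J/(2\sqrt J)$. Give each node the weight
$$w_S(\omega_{\le j})=2^{-U}\prod_i\big(1+a\,(W_j(u_i)-W_{j-1}(u_i))\,x_i\big).$$
At our sample, the weights of the children of any node sum to one. So $\pi(\omega)=\prod_jw_S(\omega_{\le j})$ is a distribution on paths.

Under $\pi$, the processes $x_iW_j(u_i)$ are independent stopped $\pm1$ walks with drift $a$. In the first $\lfloor J/4\rfloor$ steps, the drift contributes at most $\sqrt J/4$. By Kolmogorov's inequality, the centered part stays below $3\sqrt J/4$ in absolute value during these steps with probability at least $5/9$.

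So each walk makes at least $J/8$ steps on average, and $\mathbb E_\pi[x_iW_J(u_i)]\ge aJ/8$. The mean of gen is therefore at least $a\sqrt J/32=2\alpha$. Hoeffding's inequality gives
$$\pi[\mathrm{gen}<\alpha]\le e^{-2\alpha^2N}.\tag{15}$$

**Step 2: A weight that favors decodable paths.** Give every node an independent clock and name. Along a path, let
$$v_j=\log\big(\xi_{\omega_{\le j}}/w_S(\omega_{\le j})\big),\qquad G_S(\omega)=\exp\Big(-\sum_jv_j-\|v\|_\infty\Big).$$
Replacing one example changes each $v_j$ by at most $3a$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, and the increments of $W$ telescope, it changes $\sum_jv_j$ by at most $2(2a\sqrt J+Ja^2)\le5a\sqrt J$. Thus $\log G_S(\omega)$ has sensitivity at most $\eta=8a\sqrt J=512\alpha$.

Call a path *good* if it satisfies the following conditions at $S$.

1. The hypothesis $h_\omega$ has $\mathrm{gen}\ge\alpha$.
2. For every $j$ and every $k\ge k_0$, each sibling of $\omega_{\le j}$ that shares its first $k$ name bits has log arrival time greater than $v_j+k/2$.
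3. For every $j$, each sibling of $\omega_{\le j}$ that shares its first $2^Jk_0$ name bits has a larger clock.

We claim that, with probability at least $1/2$, good paths carry at least half of the total $G_S$-weight.

For a fixed path, the $v_j$ are independent, with densities at most $w_S(\omega_{\le j})e^{v_j}$. Hence
$$\mathbb E\sum_{\omega\text{ not good}}G_S(\omega)\le\int_{\mathbb R^J}e^{-\|v\|_\infty}\sum_\omega\pi(\omega)\,\mathbb P[\omega\text{ not good}\mid v]\,dv.\tag{16}$$
All names, and the clocks of the siblings, are independent of $v$. So condition 2 fails with conditional probability at most
$$\sum_j\sum_{k\ge k_0}2^{-k}e^{v_j+k/2}\le6Je^{\|v\|_\infty-k_0/6}.$$
Condition 3 fails with conditional probability at most $\sum_j2^{-2^Jk_0}\,2^Uw_S(\omega_{\le j})\,e^{v_j}$. We have $\mathbb E_\pi[2^Uw_S(\omega_{\le j})]\le e^{a^2N}$ and $2^Jk_0\ge k_0+2a^2N$. So the $\pi$-average of this bound is at most $Je^{\|v\|_\infty-k_0/6}$.

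Now use (15), the inequality $\min(1,t)\le\sqrt t$, and $\int e^{-\|v\|_\infty/2}dv=4^JJ!$. They bound (16) by
$$4^JJ!\,\big(e^{-2\alpha^2N}+\sqrt{7J}\,e^{-k_0/12}\big)\le\tfrac18e^{-16J}.$$
The last inequality holds because $k_0\ge C_1J^2$, $J\le\log_2(\alpha^2N)$, and $\alpha^2N$ is large. By Markov's inequality, the paths that are not good have weight at most $e^{-16J}/2$ with probability at least $3/4$.

Next consider the path that always takes the earliest child. Its arrival times are independent $\mathrm{Exp}(1)$ variables, so $\mathbb E|v_j|\le2$. With probability at least $3/4$, it has $\sum_j|v_j|\le8J$, and hence weight at least $e^{-16J}$. The claim follows.

**Step 3: Start all levels with one race.** Apply Lemma 7 to the set of paths, with weights $G_S$ and fresh clocks and names. With probability at least $e^{-L}/16$, the winning path $\omega^*$ is good and the stability conclusion holds. Assume this from now on.

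Start with the empty string $p$. In phase $i=1,2,\dots$, use Lemma 8(c) to release the first $2^iL$ bits of the path name of $\mathrm{win}_p(S)$, and update $p$. If the earlier phases succeeded, this function is stable with radius $2^{i-1}L/(4\eta)$. Since $\alpha\ge\varepsilon$, the phase takes at most
$$C\Big(\frac\alpha\varepsilon+\frac{\alpha^2}{2^i\varepsilon^2L}\Big)$$
iterations.

In the first phase with $2^iL\ge Jk_0$, release instead the first $k_0$ bits of each of the $J$ node names on the winning path, padded to length $2^iL$. This ends Step 3.

Because $J\le\Gamma^2$, $\alpha/(\varepsilon L)\le\Gamma$ and $L\ge2^{-J}\alpha^2N$, we have $Jk_0/L\le C\Gamma^6$. So there are $O(\log\Gamma)$ phases. The total number of iterations is at most
$$CT\Big(\frac{\log\Gamma}{\Gamma}+\frac1{C_2}\Big)\le\frac T2,$$
by the choice of $C_2$ and $\Gamma_0$. The failure probability is at most $\sum_ie^{-2^iL}\le1/10$.

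**Step 4: Advance all levels together.** Given a name prefix for each level, define a path on any sample as follows: at each level, take the earliest child whose name has the given prefix.

Suppose that the prefixes are those of $\omega^*$, with lengths $k_1\ge\dots\ge k_J\ge k_0$. By condition 2, this path equals $\omega^*$ at $S$. Replacing one example changes the log-ratio of two sibling arrival times by at most $6a$. So, by induction on $j$, the first $j$ nodes of the path are $k_j/(12a)$-stable at $S$.

Run phases $i=1,\dots,2J-1$. Level $j$ is *active* in phase $i$ if $0\le i-j\le J-1$. Its current prefix then has length $2^{i-j}k_0$, and we release the prefix of twice that length. The lengths remain nonincreasing in $j$ throughout.

The active levels have stability radii $r_j=2^{i-j}k_0/(12a)$, which halve from one level to the next. Also $\varepsilon r_j\ge C_1/12\ge256$. So Lemma 8(b) releases all active prefixes together in $\lceil24C_0a/\varepsilon\rceil$ iterations.

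The total number of iterations in Step 4 is at most
$$2J+C\sqrt J\,\frac\alpha\varepsilon\le(2c_1+C\sqrt{c_1})\,T\le\frac T2.$$
Here $C$ depends only on $C_0$, and we used $\Gamma^2\le T$, which follows from $\alpha\ge\mu$. The failure probability is at most $J\sum_{n\ge1}e^{-2^nk_0}\le1/10$.

**Step 5: Decode.** The algorithm now knows $2^Jk_0$ name bits at every level. Starting at the root, it repeatedly takes the child with the correct prefix and the smallest clock. This does not read the sample. By condition 3, it recovers $\omega^*$, and by condition 1, the output $h_{\omega^*}$ has $\mathrm{gen}\ge\alpha$.

The algorithm uses at most $T$ iterations, each $\varepsilon$-private. It succeeds with probability at least $0.8\,e^{-L}/16\ge e^{-L}/32$. ∎
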